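# A Running Maximum Proof of Almost Sure Convergence for Stochastic Approximation of Strongly Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Hawks, Jadamba, Khan, Sama, and Yang proved that projected stochastic approximation converges almost surely for a variational inequality in a Hilbert space when the map is strongly monotone, hemicontinuous, and of linear growth. The noise may be biased and may have unbounded variance, subject to summability conditions that tie it to the step-lengths. We give a short proof of their theorem under the same hypotheses. The squared error is divided by a deterministic null sequence, and one telescoping identity shows that the running maximum of the quotient is bounded. No martingale convergence theorem, maximal inequality, or stopping time is invoked, and the initial point needs no moments. The argument also yields an almost sure rate.

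**2020 Mathematics Subject Classification** 62L20, 47J20, 65K15, 60F15

## 1 Introduction

Throughout, $(\Omega,\mathscr F,\mathbb P)$ is a probability space, $H$ is a real Hilbert space, and $P_K$ is the projection onto a nonempty, closed, and convex set $K\subset H$. For a map $F:H\to H$, we seek a point $\bar u\in K$ with

$$\langle F(\bar u),v-\bar u\rangle\ge 0,\quad\text{for all } v\in K. \tag{1}$$

When each evaluation of $F$ carries a random error $\omega_n$, the standard method is

$$u_{n+1}=P_K\left[u_n-\alpha_n\left(F(u_n)+\omega_n\right)\right],\quad n\ge0, \tag{2}$$

with step-lengths $\alpha_n>0$ and a possibly random initial point $u_0$.

Schemes of this kind originate with Robbins and Monro [16]. Hiriart-Urruty [8] and Jiang and Xu [9] studied them for variational inequalities. In [7, Theorem 1], Hawks, Jadamba, Khan, Sama, and Yang proved the almost sure convergence of (2) for strongly monotone, hemicontinuous maps of linear growth, under noise conditions modeled on those of Barty, Roy, and Strugarek [2]. They applied the scheme to coefficient identification in an elliptic equation with random data. Our objective is to simplify the proof of their theorem, which is restated below as Theorem 1.

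The known arguments begin with a routine one-step estimate for $\|u_n-\bar u\|^2$. The difficulty lies in passing from that estimate to the convergence of almost every path. In [7], this passage is supplied by the theorem of Robbins and Siegmund [17]. That theorem rests on supermartingale convergence, as do the related lemmas of Gladyshev [6] and Polyak [15, Section 2.2]. Liu and Yuan [12], Karandikar and Vidyasagar [10], and Combettes and Madariaga [4] obtained almost sure rates on the same foundation. The most elementary earlier route that we know is that of Neri, Pischke, and Powell [13]. It constructs a supermartingale, shows that its mean tends to zero, and concludes with Ville's maximal inequality.

We prove only that a certain sequence is bounded, and we do so by summing an identity. Two ideas are borrowed. The first is to deduce convergence from boundedness on a finer scale, chosen by Dini's device of taking a root of the tails of a convergent series. Fazekas and Klesov [5] proved strong laws of large numbers in this way. The second is a pathwise identity for running maxima, found in Obłój and Yor [14] and used by Acciaio, Beiglböck, Penkner, Schachermayer, and Temme [1] to prove Doob's inequalities. Our contribution is to combine them for (2). Division by the running maximum turns the state-dependent errors into deterministic ones and makes the telescoping terms bounded. As a result, there is no supermartingale to construct and no limit to identify.

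This paper has three sections. Section 2 contains the proof, two consequences concerning rates, and a comparison with the earlier arguments. Section 3 comments on the scope of the method.

## 2 Stochastic Approximation for Variational Inequalities

Given a filtration $\{\mathscr F_n\}$, we write $\mathbb E_n$ for $\mathbb E[\,\cdot\,|\mathscr F_n]$. Conditional expectations of nonnegative random variables take values in $[0,\infty]$ and require no integrability. Relations between random variables are understood to hold almost surely.

We begin with the passage from a one-step estimate to convergence.

**Lemma 1** *Let $\{a_n\}_{n\ge1}$ and $\{\gamma_n\}_{n\ge1}$ be positive reals with $\sum_n a_n=\infty$ and $\Gamma:=\sum_n\gamma_n<\infty$. Let $\{V_n\}_{n\ge1}$ be finite nonnegative random variables, adapted to $\{\mathscr F_n\}$, such that*

$$\mathbb E_n[V_{n+1}]\le(1-a_n)V_n+\gamma_n\max\{1,V_n\}. \tag{3}$$

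*Then $V_n\to0$ almost surely.*

**Proof** *Step 1: A deterministic scale.* The numbers $\rho_n:=\big(\Gamma^{-1}\sum_{j\ge n}\gamma_j\big)^{1/2}$ are positive and decrease from $\rho_1=1$ to $0$. Define

$$r_1:=1,\qquad r_{n+1}:=\max\{(1-a_n)r_n,\ \rho_n\}. \tag{4}$$

Since $r_n\ge\rho_n$, the sequence $\{r_n\}$ is positive and nonincreasing. If its limit $r$ were positive, then $r_n-r_{n+1}=a_nr_n\ge a_nr$ for all large $n$, contradicting $\sum_n a_n=\infty$. Hence $r_n\to0$. Moreover,

$$\sum_{n\ge1}\frac{\gamma_n}{r_{n+1}}\le\Gamma\sum_{n\ge1}\frac{\rho_n^2-\rho_{n+1}^2}{\rho_n}\le2\Gamma\sum_{n\ge1}(\rho_n-\rho_{n+1})=2\Gamma. \tag{5}$$

*Step 2: Boundedness on this scale.* Set

$$X_n:=\frac{V_n}{r_n},\qquad M_n:=\max\{1,X_1,\dots,X_n\},\qquad J_n:=\frac{M_{n+1}}{M_n}-1\ge0.$$

Either $M_{n+1}=M_n$ or $M_{n+1}=X_{n+1}$, and in both cases

$$J_n+\frac{X_{n+1}}{M_{n+1}}=\frac{X_{n+1}}{M_n}. \tag{6}$$

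Divide (3) by the $\mathscr F_n$-measurable variable $r_{n+1}M_n$ and take expectations. Since $(1-a_n)r_n\le r_{n+1}$ and $\max\{1,V_n\}\le M_n$, identity (6) gives

$$\mathbb E[J_n]+\mathbb E\left[\frac{X_{n+1}}{M_{n+1}}\right]\le\mathbb E\left[\frac{X_n}{M_n}\right]+\frac{\gamma_n}{r_{n+1}}.$$

The ratios $X_n/M_n$ lie in $[0,1]$, so their expectations telescope when we sum over $n$. By (5), the sum $S:=\sum_nJ_n$ satisfies $\mathbb E[S]\le1+2\Gamma$, and so it is finite almost surely. Consequently,

$$V_n\le r_nM_n=r_nM_1\prod_{j<n}(1+J_j)\le r_nM_1e^{S}\to0,\quad\text{almost surely.}\qquad\square$$

The theorem uses two standard notions.

**Definition 1** A map $F:H\to H$ is

1. **$m$-strongly monotone**, where $m>0$, if $\langle F(u)-F(v),u-v\rangle\ge m\|u-v\|^2$ for all $u,v\in H$;
2. **hemicontinuous**, if $t\mapsto\langle F(u+tv),w\rangle$ is continuous on $[0,1]$ for all $u,v,w\in H$.

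If $F$ has both properties and $K$ is nonempty, closed, and convex, then (1) has exactly one solution; see [3] or [11, Chapter III]. As in [7], this classical deterministic fact serves only to supply the point $\bar u$.

We can now prove the convergence theorem.

**Theorem 1** ([7, Theorem 1]) *Let $K$ be a nonempty, closed, and convex subset of a real Hilbert space $H$, and let $F:H\to H$. Suppose that the $H$-valued random variables $\{u_n\}$ and $\{\omega_n\}$ satisfy (2), and put $\mathscr F_n:=\sigma(u_0,\dots,u_n)$. Suppose further that:*

$(A_1)$ *For some $c>0$, the bound $\|F(u)\|\le c(1+\|u\|)$ holds on $K$.*

$(A_2)$ *$F$ is hemicontinuous and $m$-strongly monotone.*

$(A_3)$ *For some $c_1\ge0$ and $c_2>0$, and for all $n$,*

$$\|\mathbb E_n[\omega_n]\|\le c_1\beta_n\left(1+\|F(u_n)\|\right),\qquad \mathbb E_n\left[\|\omega_n\|^2\right]\le c_2\left(1+\frac{\|F(u_n)\|^2}{\delta_n}\right).$$

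$(A_4)$ *The numbers $\alpha_n$, $\beta_n$, and $\delta_n$ are positive, and*

$$\sum_n\alpha_n=\infty,\qquad\sum_n\alpha_n^2<\infty,\qquad\sum_n\frac{\alpha_n^2}{\delta_n}<\infty,\qquad\sum_n\alpha_n\beta_n<\infty.$$

*Then $\|u_n-\bar u\|\to0$ almost surely, where $\bar u$ is the unique solution of (1).*

**Proof** Let $n\ge1$, so that $u_n\in K$ whatever $u_0$ is. Put $e_n:=u_n-\bar u$, $d_n:=\max\{1,\|e_n\|\}$, and $k:=1+c(2+\|\bar u\|)$. From $(A_1)$, $(A_2)$, and (1),

$$1+\|F(u_n)\|\le kd_n,\qquad\langle F(u_n),e_n\rangle\ge\langle F(\bar u),e_n\rangle+m\|e_n\|^2\ge m\|e_n\|^2.$$

The projection $P_K$ is nonexpansive and fixes $\bar u$. Therefore

$$\begin{aligned}\|e_{n+1}\|^2&\le\|e_n-\alpha_n(F(u_n)+\omega_n)\|^2\\&\le(1-2m\alpha_n)\|e_n\|^2-2\alpha_n\langle\omega_n,e_n\rangle+2\alpha_n^2\left(k^2d_n^2+\|\omega_n\|^2\right).\end{aligned}$$

By $(A_3)$, we have $|\langle\mathbb E_n[\omega_n],e_n\rangle|\le c_1k\beta_nd_n^2$ and $\mathbb E_n[\|\omega_n\|^2]\le c_2(1+k^2/\delta_n)d_n^2$. Since $e_n$ is $\mathscr F_n$-measurable, it follows that

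$$\mathbb E_n\left[\|e_{n+1}\|^2\right]\le(1-2m\alpha_n)\|e_n\|^2+\gamma_nd_n^2, \tag{7}$$

where

$$\gamma_n:=2c_1k\alpha_n\beta_n+2\alpha_n^2\left(k^2+c_2+\frac{c_2k^2}{\delta_n}\right). \tag{8}$$

By $(A_4)$, the numbers $\gamma_n$ are positive and summable, and $\sum_n2m\alpha_n=\infty$. Lemma 1, with $V_n=\|e_n\|^2$ and $a_n=2m\alpha_n$, gives the result. $\square$

No moment of $u_0$ is implicit in (7). By $(A_1)$ and $(A_3)$, both $e_n$ and $\omega_n$ are square integrable on each of the $\mathscr F_n$-measurable events $\{\|u_n\|\le j\}$, $j\in\mathbb N$. These events cover $\Omega$, and the conditional expectations may be computed on each of them.

The same proof gives two statements about rates.

**Corollary 1** *Assume the hypotheses of Theorem 1, and define $\gamma_n$ by (8). Let $r_n\in(0,1]$, $n\ge1$, be reals such that*

$$r_{n+1}\ge(1-2m\alpha_n)r_n,\qquad B:=\sum_{n\ge1}\frac{\gamma_n}{r_{n+1}}<\infty.$$

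*Then $\|u_n-\bar u\|^2=O(r_n)$ almost surely. The null sequence (4), with $a_n=2m\alpha_n$, is always admissible.*

**Proof** These are the only properties of $\{r_n\}$ that Step 2 of Lemma 1 uses to obtain $V_n\le r_nM_1e^S$. The bound on $S$ becomes $\mathbb E[S]\le1+B$. The last assertion follows from Step 1. $\square$

**Corollary 2** *In addition to the hypotheses of Theorem 1, suppose that $\alpha_n=a/n$ for $n\ge1$, that $\beta_n=O(1/n)$, and that $\inf_n\delta_n>0$. If $0<p<1$ and $p\le2ma$, then $\|u_n-\bar u\|^2=O(n^{-p})$ almost surely.*

**Proof** Take $r_n=n^{-p}$ in Corollary 1. By convexity, $(1+1/n)^{-p}\ge1-p/n\ge1-2m\alpha_n$. Since $\gamma_n=O(n^{-2})$ and $p<1$, we have $B<\infty$. $\square$

**Remark 1** Estimate (7) is a condensed form of [7, (17)] and comes from the same expansion. Identity (6) is the one-step form of [1, Lemma 2.2] with $h(x)=1/x$. Rates like the one in Corollary 2, and the use of deterministic weights to obtain them, are known; see [10, 12].

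**Remark 2** The simplification lies in what follows (7), and it is best measured with all cited lemmas written out.

The Robbins–Siegmund route of [7] normalizes the process by a product, compensates the additive errors, and stops the resulting supermartingale. It then applies the supermartingale convergence theorem and finally identifies the limit. For deterministic coefficients the stopping can be omitted, as in [6, 15], but the convergence theorem remains.

The route of [13, Theorems 2.8 and 3.4] avoids the convergence theorem. Specialized to Theorem 1 and stripped of its quantitative content, it consists of:

1. a deterministic Robbins–Siegmund lemma, which gives $\sum_n\alpha_n\mathbb E\|e_n\|^2<\infty$;
2. the construction of a nonnegative supermartingale from products and tail sums;
3. a subsequence argument showing that its mean tends to zero;
4. Ville's inequality, whose usual proof is by optional stopping;
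5. a reduction to integrable processes, which [13] assumes and Theorem 1 does not.

Lemma 1 replaces these five ingredients by the numerical sequence (4) and the identity (6). From probability theory it uses only the basic rules of conditional expectation and the fact that a nonnegative series with summable expectations converges almost surely.

## 3 Concluding Remarks

We have proved the convergence theorem of [7] under its original hypotheses by bounding the total relative growth of a running maximum. Once a solution $\bar u$ is given, $(A_2)$ enters only through the inequality $\langle F(u),u-\bar u\rangle\ge m\|u-\bar u\|^2$ for $u\in K$, which may therefore replace it. The proof does use the linear contraction term in (3) and the fact that $a_n$ and $\gamma_n$ are deterministic. The results of [13, 17] allow more general descent terms and random errors, and we do not claim to recover them in that generality.
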